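# Same Behaviour, Same Circuit: Dimension-Free Identifiability for Mechanistic Interpretability

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit found in a neural network is offered as an explanation of its behaviour. Could another network behave almost identically and use a different circuit? Existing identifiability theorems for deep transformers leave this open, because they assume exactly equal functions. We prove a stable identifiability theorem whose constants do not depend on width. Consider two GELU networks with $n$ neurons, bounded depth and bounded operator norms, whose outputs on Gaussian inputs differ by at most $\eta n$ in mean square. If one of them is non-degenerate, their neurons can be matched so that pre-activations, input directions, output effects and neuron-to-neuron edges agree, up to signs, with average error $C\eta^c$. The second network may have a different depth and wiring. Attention and normalisation are allowed. The matching may then depend on the attention pattern and normalisation factors, and it is constant when activations are noise-stable. Randomly initialised transformers are non-degenerate, and nearly linearly many samples in the parameter count identify their circuits. The main tool is a dimension-free uniqueness theorem for overcomplete tensor decompositions.

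## 1 Introduction

Mechanistic interpretability describes a network through its units and their connections. For transformers this is often done one input at a time: attention patterns and normalisation factors are held fixed, and influence is traced through the remaining computation [2, 3]. Empirical work on universality asks whether the units found in one network recur in others [4, 5].

Dhor and Chen [1] ask for a mechanistic object that is intrinsic to a model and recoverable from finite data with a stated error. They propose the spectrum of a Koopman realisation. This spectrum depends on a dictionary that is assumed closed under the layer map, and in their experiments the associated modes do not resolve a known circuit.

We put the question to the circuit itself: *if two deep networks behave almost alike, must they have almost the same neurons, connected in the same way?*

The word "almost" is essential. Neither finite data nor distillation gives exact equality of functions. If the required precision worsens with width, identifiability says little about large models.

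Our starting point is that the Hessian of a network without attention has one rank-one term for each neuron, whatever its depth:
$$\nabla^2F(x)=\sum_{i=1}^n\sigma''(z_i)\,b_i\otimes u_i\otimes u_i .$$
Here $z_i$ is a pre-activation, $u_i$ is its gradient, and $b_i$ is the neuron's effect on the output. We show that behaviour determines most of these terms, and that the terms determine the circuit.

**Contributions.**

- We prove a robust uniqueness theorem for tensors that tolerates constant relative error and a number of terms equal to any fixed multiple of the dimension (Theorem 4.1).
- Our main result identifies the neurons and edges of all layers from approximate behaviour (Theorem 5.1). To our knowledge it is the first such theorem for deep networks with width-independent constants.
- We verify its assumptions for randomly initialised softmax transformers and derive a finite-sample guarantee (Section 6).

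Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4–6 contain the results and proofs. Sections 7 and 8 give consequences and limitations.

## 2 Background and Related Work

Exact identifiability of deep networks goes back to Fefferman [6] and was developed by Vlačić and Bölcskei [7]. Henry, Marchetti and Kohn [8] treat unnormalised attention. Konda treats deep normalised attention [9] and generic LLaMA-style decoders [10], and recent work studies the extraction of transformer parameters by queries [11]. Konda's decoder theorem recovers more of the parameters than we do, from equality of functions on continuous inputs. We allow a mean-square error that remains constant as the width grows. Some hypotheses are then needed, since the map from weights to functions is not inversely stable in general [12].

Derivative tensors are an established tool for learning shallow networks [13]. The closest earlier work is that of Fornasier, Klock and Rauchensteiner [14] and Fiedler et al. [15]. They decompose Hessians of deep networks in terms of the vectors $u_i$, which they call entangled weights, and use them in query-based recovery procedures. We take that decomposition from them. Tian [16] proves alignment of student and teacher neurons in the lowest layer of ReLU networks. Our statement covers all layers and every bounded network of the same size that fits the behaviour.

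Kruskal's uniqueness theorem [17] has a robust version due to Bhaskara, Charikar and Vijayaraghavan [18]. It requires Kruskal ranks comparable to the number of terms, and inverse-polynomial error. We require independence only for sets of bounded size, and recover all but a small fraction of the terms.

Identifiability results for sparse autoencoders [19, 20] compare dictionaries for one representation. We compare the internal representations of different networks.

The proofs also use Landweber's polynomial filter [21], subdivision of a Gaussian rotation as in Kindler and O'Donnell [22], and Gaussian conditioning as in Bayati and Montanari [23]. Standard concentration inequalities can be found in [24].

## 3 Problem Formulation

Fix $K\ge1$. Positive constants $C,c$ depend only on $K$ and may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[w]$ for the diagonal matrix with diagonal $w$. The activation is the GELU $\sigma(t)=t\int_{-\infty}^t\varphi$, where $\varphi$ is the standard normal density. The input $x$ is standard Gaussian.

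### 3.1 Networks and gates

**Definition 3.1 (Plain network).** A plain network has $n$ neurons in at most $K$ ordered layers and computes
$$z=W_0x+Wa+c_0,\qquad a=\sigma(z)+v,\qquad F(x)=V_0x+Va+c_1 .$$
Here $W_{il}=0$ unless $l$ lies in an earlier layer than $i$. The vector $v$ is an intervention, set to zero after differentiation. The network is *$K$-bounded* if its four matrices have norm at most $K$, its biases have norm at most $K\sqrt n$, and its input and output dimensions are at most $Kn$.

**Definition 3.2 (Gated network).** A $K$-bounded gated network is $f(x)=F(x,q(x))$, where $q(x)\in[0,1]^R$ is any measurable function. Each $F(\cdot,q)$ is a $K$-bounded plain network on the same layers. With respect to $\|q\|_\infty$, its matrices are $K$-Lipschitz in operator norm and its biases are $K\sqrt n$-Lipschitz.

A GELU transformer with bounded depth, context length and weight norms is a gated network. Its neurons are the MLP neurons at each position. Its gates are the attention probabilities and the rescaled normalisation factors. Once these are fixed, everything between the neurons is affine. Masks, rotary positions and the scale of attention logits affect only $q(x)$. The biases allow the input to be a fixed prompt embedding plus Gaussian noise.

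### 3.2 What identifiability of a circuit would mean

**Definition 3.3 (Circuit).** The circuit at $x$ consists of $z$ and the following derivatives, taken with the gates held fixed:
$$U=(\partial z/\partial x)^\top,\qquad B=\partial F/\partial v,\qquad E=\partial z/\partial v .$$

The columns $u_i$ and $b_i$ record what neuron $i$ reads and how it affects the output. The edge $E_{il}$ is the total first-order effect of neuron $l$ on neuron $i$. In particular, $E_{ii}=0$.

A *signed matching* $S$ consists of a permutation $\pi$ and signs $s_i$. Using primes for a second network, define the discrepancy
$$\begin{aligned}\mathcal D(x;S)=\frac1n\sum_i\Big(&\min\{1,|z'_{\pi(i)}-s_iz_i|^2\}+\|u'_{\pi(i)}-s_iu_i\|^2\\&+\|b'_{\pi(i)}-b_i\|^2+\sum_l|E'_{\pi(i)\pi(l)}-s_iE_{il}|^2\Big).\end{aligned}$$
Signs must be allowed because $\sigma(-t)=\sigma(t)-t$, and skip connections can absorb the linear term.

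### 3.3 Assumptions

Let $0<\eta<1/2$. The following assumptions concern the reference network only. Both weaken as $\eta$ increases.

**Assumption 1 (Sparse independence).** There are sets $I(x)$ of neurons with $\mathbb E|I(x)|\ge(1-\eta)n$ such that
$$\|Uy\|\ge\|y\|/K,\qquad \|By\|\ge\|y\|/K$$
whenever $y$ is supported on at most $e^{1/\eta}$ elements of $I(x)$.

**Assumption 2 (Curvature).** For every $\theta>0$,
$$\mathbb E\,\#\{i:|\sigma''(z_i)|\le\theta\}\le(K\theta^{1/K}+\eta)n .$$

Assumption 1 excludes disconnected and duplicated neurons. It permits more neurons than dimensions, since the sets it tests do not grow with $n$. Assumption 2 excludes neurons that act linearly.

## 4 Dimension-Free Uniqueness of Tensor Decompositions

### 4.1 Statement

Write $P\odot Q$ for the matrix with columns $p_i\otimes q_i$, and $\circ$ for the entrywise product. Let $\|Z\|_1$ be the largest $\ell^1$ norm of a column of $Z$. This norm is submultiplicative.

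**Theorem 4.1.** Let $0<\delta<1$. Let $U,B$ have $n$ columns and $U',B'$ have $n'\le(1+\delta)n$ columns, all four with norm at most $K$. Suppose $\|Uy\|,\|By\|\ge\|y\|/K$ whenever $y$ has at most $e^{1/\delta}$ nonzero entries. Let $w\in[-K,K]^n$ satisfy
$$\Big\|\sum_iw_i\,b_i\otimes u_i\otimes u_i-\sum_jb'_j\otimes u'_j\otimes u'_j\Big\|_F^2\le\delta n,$$
and put $\gamma=\delta^{1/8}+n^{-1}\#\{i:|w_i|\le\delta^{1/8}\}$. Then there is an $n\times n'$ matrix $\Lambda$, with $\|\Lambda\|\le K^2$ and at most one nonzero entry per column, such that
$$\|U'-U\Lambda\|_F^2+\|B[w]-B'(\Lambda\circ\Lambda)^\top\|_F^2\le C\sqrt\gamma\,n .$$

### 4.2 Preparatory lemmas

**Lemma 4.2 (Polynomial filters).** Let $X=P\odot Q$ and $Y=P'\odot Q'$ have factors of norm at most $K$ and matching row dimensions. For an integer $r\ge1$, put $\Phi_X=(I-K^{-4}XX^\top)^r$. Then
$$\|X\|\le K^2,\qquad \|X^\top Y\|_1\le K^4,\qquad \|\Phi_XX\|\le K^2/\sqrt r,$$
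and $Y-\Phi_XY=XZ$ for some $Z$ with $\|Z\|_1\le2^r$.

*Proof.* The matrix $X$ consists of columns of $P\otimes Q$, which gives the first bound. The second follows from $X^\top Y=(P^\top P')\circ(Q^\top Q')$ and Cauchy–Schwarz. The third follows from $t(1-t^2)^r\le r^{-1/2}$ on $[0,1]$. Finally take
$$Z=K^{-4}\sum_{j=0}^{r-1}(I-K^{-4}X^\top X)^jX^\top Y$$
and use $\|I-K^{-4}X^\top X\|_1\le2$. ∎

For the rest of this section we may assume that $\delta$ is below a small constant, since otherwise the conclusions are trivial. Put $r=\lceil\delta^{-1/2}\rceil$ and $s=\lfloor e^{1/\delta}\rfloor$.

If $\|y\|_1\le C2^r$, keeping only the $s$ largest entries moves $y$ by at most $\|y\|_1/\sqrt s\le C\delta$. Also $(P\odot Q)y$ is the matrix $P[y]Q^\top$, so lower bounds on sparse vectors pass to these products. Hence every such $y$ satisfies
$$\|y\|\le C\|Xy\|+C\delta\qquad\text{for }X\in\{B,\ U\odot U,\ B\odot U\}. \tag{1}$$

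**Lemma 4.3 (Near-injectivity).** Let $U,B$ be as in Theorem 4.1, and let $X$ be $U\odot U$ or $B\odot U$. All but $C\delta n$ eigenvalues of $X^\top X$ are at least a constant $c_1>0$. Consequently, for every $Z$ with $n$ rows,
$$\|Z\|_F\le C\|XZ\|_F+C\|Z\|\sqrt{\delta n}.$$

*Proof.* Let $\mu_i$ be the eigenvalues. For $k\le r$, apply (1) to the columns of $(I-K^{-4}X^\top X)^k$. With $\zeta_i=(1-\mu_i/K^4)^k$, this gives
$$\sum_i\zeta_i^2\le C_0\sum_i\mu_i\zeta_i^2+C\delta^2n .$$
Take $k=\lceil2C_0K^4\log(1/\delta)\rceil$, which is at most $r$ for small $\delta$. Terms with $\mu_i\le1/(2C_0)$ can be absorbed on the left, and the others have $\zeta_i\le\delta$. Thus $\sum_i\zeta_i^2\le C\delta^2n$.

If $c_1$ is small enough, $\mu_i<c_1$ implies $\zeta_i^2\ge\delta$. This proves the count. The last assertion follows by splitting $Z$ along the corresponding eigenspaces. ∎

### 4.3 Proof of Theorem 4.1

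Put $X=U\odot U$ and $Y=U'\odot U'$. The hypothesis reads $\|B[w]X^\top-B'Y^\top\|_F^2\le\delta n$.

*The range of $Y$ nearly contains that of $X$.* Let $Z=X^\top\Phi_YX$. Lemma 4.2 gives $\|Z\|_1\le C2^r$ and
$$\|B[w]Z\|_F\le C\sqrt{\delta n}+C\|B'Y^\top\Phi_Y\|_F\le C\delta^{1/4}\sqrt n .$$
Applying (1) columnwise yields $\|[w]Z\|_F\le C\delta^{1/4}\sqrt n$. Since $0\le Z_{ii}\le K^4$, separating the indices with $|w_i|\le\delta^{1/8}$ and using Cauchy–Schwarz gives $\operatorname{tr}Z\le C\gamma n$.

Let $\Pi$ project onto the eigenvectors of $XX^\top$ with eigenvalue at least $c_1$. Let $\Pi'$ project onto the range of $Y$. We have $\Pi\preceq XX^\top/c_1$ and $I-\Pi'\preceq\Phi_Y$, so
$$\operatorname{tr}\big(\Pi(I-\Pi')\big)\le C\gamma n .$$

*The reverse inclusion follows by counting.* By Lemma 4.3, $\operatorname{tr}\Pi\ge(1-C\delta)n$, whereas $\operatorname{tr}\Pi'\le(1+\delta)n$. Therefore $\operatorname{tr}(\Pi'(I-\Pi))\le C\gamma n$, and so $\|(I-\Pi)Y\|_F^2\le C\gamma n$. Since $\|\Phi_X\Pi\|\le e^{-cr}$, we obtain $\|\Phi_XY\|_F^2\le C\gamma n$.

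Apply the last assertion of Lemma 4.2, and truncate each coefficient column to $s$ entries. This gives
$$u'_ju_j'^\top=U[y_j]U^\top+G_j,\qquad \sum_j\|G_j\|_F^2\le C\gamma n,$$
where each $y_j$ is $s$-sparse.

*One coefficient dominates.* The columns of $U$ on the support of $y_j$ have a left inverse of norm at most $K$. Applying it on both sides shows that $[y_j]$ is within $K^2\|G_j\|_F$ of a matrix of rank at most one. A best rank-one approximation of a diagonal matrix keeps an entry of largest magnitude. Let $i(j)$ be its index. Then $u'_ju_j'^\top$ is within $C\|G_j\|_F$ of a multiple of $u_{i(j)}u_{i(j)}^\top$.

Compressing to $u_{i(j)}^\perp$ gives
$$\|u'_j-\lambda_ju_{i(j)}\|^2\le C\|G_j\|_F,\qquad \lambda_j=\langle u'_j,u_{i(j)}\rangle/\|u_{i(j)}\|^2 .$$
Set $\Lambda_{i(j),j}=\lambda_j$ and all other entries to zero. The rows have disjoint supports, and row $i$ has norm at most $\|U'^\top u_i\|/\|u_i\|^2\le K^2$. Thus $\|\Lambda\|\le K^2$. Summing over $j$ gives $\|U'-U\Lambda\|_F^2\le C\sqrt\gamma\,n$.

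The same bound holds for $\|Y-X(\Lambda\circ\Lambda)\|_F^2$, and hence for
$$\big\|X\big(B[w]-B'(\Lambda\circ\Lambda)^\top\big)^\top\big\|_F^2 .$$
Lemma 4.3 removes the factor $X$. ∎

## 5 Transformer Circuits Are Stably Identifiable

### 5.1 Statement

For a standard Gaussian $x$, write $x_t=x\cos t+g\sin t$, where $g$ is an independent copy.

**Theorem 5.1 (Stable identifiability of circuits).** Let $f,f'$ be $K$-bounded gated networks with $n$ neurons each, the same input and output spaces, and at most $\eta n$ gates in total. Suppose that $f$ satisfies Assumptions 1 and 2 and that
$$\mathbb E\|f(x)-f'(x)\|^2\le\eta n .$$
Let $\omega(x)$ list the gates of both networks, rounded down to multiples of $\eta$.

1. There are signed matchings $S_\omega$ such that
$$\mathbb E\,\mathcal D(x;S_{\omega(x)})\le C\eta^c .$$
For networks without gates this is a single matching.

2. Suppose also that, for some $\Gamma\ge1$ and all $t$,
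$$\mathbb E\|z(x_t)-z(x)\|^2\le\Gamma t^2n,\qquad \mathbb E\|z'(x_t)-z'(x)\|^2\le\Gamma t^2n, \tag{2}$$
with gates recomputed at $x_t$. Then a single signed matching satisfies $\mathbb E\,\mathcal D(x;S)\le C\Gamma\eta^c$.

The constants $C,c>0$ depend only on $K$.

### 5.2 Proof strategy

Concentration lets us freeze the gates. Smoothness then turns closeness of outputs into closeness of Hessians, and Theorem 4.1 matches neurons at a typical input, up to scale. A varying scale would require a neuron to feed into itself, so the scales and the matching are constant. One more derivative forces each scale to be $\pm1$.

We may assume that $\eta$ is below a small constant, since $\mathcal D\le C$ by Lemma 5.2.

### 5.3 Step 1: derivative bounds

**Lemma 5.2.** In a $K$-bounded plain network, $U,B,E$ have norm at most $C$. With $w=\sigma''(z)$,
$$\begin{gathered}\nabla^2F=\sum_lw_l\,b_l\otimes u_l\otimes u_l,\\ \nabla^2z_i=\sum_lE_{il}w_l\,u_l\otimes u_l,\qquad \nabla b_i=\sum_lE_{li}w_l\,b_l\otimes u_l .\end{gathered} \tag{3}$$
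Moreover $\|\nabla^2z_i\|_F\le C$, and each of $\nabla^2F,\nabla^3F,\nabla^3z,\nabla B,\nabla^2B$ has squared Frobenius norm at most $Cn$.

In a gated family, $F,z,U,B,E$ are $C$-Lipschitz in $x$ and $C(\sqrt n+\|x\|)$-Lipschitz in $q$, in Frobenius norm.

*Proof.* Put $\Sigma=[\sigma'(z)]$. Differentiating Definition 3.1 gives
$$U^\top=(I-W\Sigma)^{-1}W_0,\qquad E=(I-W\Sigma)^{-1}W,\qquad B=V(I+\Sigma E).$$
The inverse is a sum of at most $K$ powers, which proves the norm bounds.

Now differentiate jointly in $(x,v)$. For $k=2,3$ we have $\nabla^kz=E\tau^{(k)}$ and $\nabla^kF=B\tau^{(k)}$, where
$$\tau^{(2)}_l=w_l(\nabla z_l)^{\otimes2},\qquad \tau_l^{(3)}=\sigma'''(z_l)(\nabla z_l)^{\otimes3}+3w_l\operatorname{Sym}(\nabla^2z_l\otimes\nabla z_l).$$
This contains (3). The rows of $E$ are bounded, so the first bound of Lemma 4.2 gives $\|\nabla^2z_i\|_F\le C$. Thus $\|\tau_l^{(k)}\|_F\le C$, which gives the remaining derivative bounds.

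The Lipschitz bounds for $z$ and $F$ follow layer by layer, using $\|a\|\le C(\sqrt n+\|x\|)$. For $U,B,E$, change one factor at a time in the formulas above, and use $\|\Sigma-\tilde\Sigma\|_F\le C\|z-\tilde z\|$. ∎

**Lemma 5.3 (Gaussian calculus).** Let $\phi$ be smooth with values in a Euclidean space, and let $\phi$ and its first two derivatives be square integrable. Put $m_k=\mathbb E\|\nabla^k\phi(x)\|_F^2$. Then
$$\operatorname{Var}\phi\le m_1\le m_0+\sqrt{m_0m_2}, \tag{4}$$
$$\mathbb E\|\phi(x_t)-\phi(x)\|^2\le t^2m_1,\qquad \mathbb E\|\phi(x_t)-\phi(x)-t\nabla\phi(x)g\|^2\le t^4(m_1+m_2). \tag{5}$$

*Proof.* Let $e_k$ be the squared norm of the degree-$k$ Hermite component. Then $m_1=\sum ke_k$ and $m_2=\sum k(k-1)e_k$. The first part of (4) is immediate. The second follows from $k\le1+\sqrt{k(k-1)}$ and Cauchy–Schwarz.

The process $\phi(x_t)$ is stationary, with $\mathbb E\langle\phi(x_t),\phi(x)\rangle=\sum e_k\cos^kt$. Its first two derivatives therefore have mean squares $m_1$ and $m_1+3m_2$. Taylor's formula in $L^2$ gives (5). ∎

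### 5.4 Step 2: freezing the gates

Let $q$ now list all $R\le\eta n$ gates. The set $\Omega$ of rounded values has at most $(2/\eta)^R$ elements.

**Lemma 5.4.** Consider at most $|\Omega|^2$ real functions $\phi_\alpha(x,q)$. Suppose each is $L_0$-Lipschitz in $x$ and $L_0(\sqrt n+\|x\|)$-Lipschitz in $q$. Let $\alpha$ be any random index, and let $\xi$ be a standard Gaussian independent of $(x,\alpha)$. Then the $L^2$ norms of $\phi_\alpha(x,q(x))$ and $\phi_\alpha(\xi,\omega(x))$ differ by at most $CL_0\eta^{1/4}\sqrt n$.

*Proof.* The case $R=0$ is trivial. Otherwise, rounding costs at most $CL_0\eta\sqrt n$. An $L_0$-Lipschitz function of a standard Gaussian deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2L_0^2)}$. A union bound gives
$$\mathbb E\max_{\alpha,\omega}|\phi_\alpha(x,\omega)-\mathbb E\phi_\alpha(\cdot,\omega)|^2\le CL_0^2\log(2|\Omega|^3)\le CL_0^2\sqrt\eta\,n .$$
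Apply this at both $x$ and $\xi$. ∎

Until the end of Step 5, both networks are evaluated at the fresh input $\xi$ with gates $\omega=\omega(x)$. Expectations include $\omega$. We apply Lemma 5.3 conditionally and then average.

Write $X\approx Y$ for $\mathbb E\|X-Y\|_F^2\le C\eta^cn$. For families indexed by neurons, the squared errors are summed. A property holds for *most* neurons if the expected number of exceptions is at most $C\eta^cn$. A matrix is *bounded* if its norm is at most $C$. The relation $\approx$ survives multiplication by bounded matrices, and deletion of an exceptional set of rows or columns from a bounded matrix. A *small power* of $\eta$ has a positive exponent chosen sufficiently small relative to those already obtained.

Lemma 5.4, applied to $\|F-F'\|$, gives $F\approx F'$. Two applications of (4) then give
$$\nabla^2F\approx\nabla^2F'. \tag{6}$$

To transfer Assumption 2, apply Lemma 5.4 to the Euclidean norm of $((2-|w_i|/\theta)_+)_i$, with $L_0=C/\theta$. The expected number of $i$ with $|w_i|\le\theta$ is at most $C(\theta^{1/K}+\eta+\sqrt\eta/\theta^2)n$. Using this at $\max\{\theta,\eta^{1/8}\}$ gives
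$$\mathbb E\,\#\{i:|w_i|\le\theta\}\le C(\theta^c+\eta^c)n . \tag{7}$$
In particular, $|z_i|\le\log(1/\eta)$ for most $i$.

To transfer Assumption 1, define
$$\rho=\min\big(\|U-\tilde U\|_F+\|B-\tilde B\|_F+\sqrt{n-|I|}\big).$$
The minimum is over sets $I$ and matrices $\tilde U,\tilde B$ that obey the norm bound of Lemma 5.2 and the inequalities of Assumption 1 on $I$. This is a compact set, and we choose minimisers measurably. The function $\rho$ is Lipschitz in $(U,B)$, so Lemma 5.4 gives $\mathbb E\rho^2\le C\sqrt\eta\,n$.

It follows that $\|u_i\|,\|b_i\|\ge1/(2K)$ for most $i$. Restricting to rows in $I$, we also see that a bounded $Z$ with at most two nonzero entries per column satisfies
$$\|Z\|_F\le C\|UZ\|_F+C\rho . \tag{8}$$
Likewise, Lemma 4.3 shows that for any bounded random $Z$,
$$(U\odot U)Z\approx0\ \text{ or }\ (B\odot U)Z\approx0\quad\Longrightarrow\quad Z\approx0 . \tag{9}$$

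### 5.5 Step 3: matching at one input

Let $\delta$ be a small power of $\eta$. By (3), (6) and Markov's inequality, Theorem 4.1 applies outside an event of probability $C\eta^c$, with a larger constant in place of $K$. We apply it to $\tilde U_I,\tilde B_I,w_I$ and $U',B'[w']$. Extend the resulting matrix by zero rows, and set it to zero on the exceptional event. We obtain a bounded $\Lambda=\Lambda(\xi,\omega)$ with
$$U'\approx U\Lambda,\qquad B[w]\approx B'[w'](\Lambda\circ\Lambda)^\top . \tag{10}$$

In the second relation, column $i$ on the right has norm at most $C\|\Lambda_{i\cdot}\|^2$. On the left it has norm at least $c|w_i|$ for most $i$. Thus (7) also holds with $\|\Lambda_{i\cdot}\|$ in place of $|w_i|$.

In particular, most rows are nonzero. There are at most $n$ nonzero entries altogether, so deleting $C\eta^cn$ of them in expectation leaves at most one in each row. We may therefore assume that the only possibly nonzero entries are $\Lambda_{i,\pi(i)}=\lambda_i$, for a permutation $\pi$. Relation (10) still holds, and
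$$\mathbb E\,\#\{i:|\lambda_i|\le\theta\}\le C(\theta^c+\eta^c)n . \tag{11}$$

### 5.6 Step 4: the matching and the scales are constant

**Lemma 5.5.** The matrix $\Lambda$ can be chosen to depend only on $\omega$. It satisfies (10), (11) and
$$E'[w'](\Lambda\circ\Lambda)^\top\approx\Lambda^\top E[w]. \tag{12}$$

*Proof.* Choose $t$ comparable to a small power of $\eta$, such that $J$ steps of size $t$ make a right angle for an integer $J$. We can arrange that $\mathbb E\rho^2$ and $\mathbb E\|U'-U\Lambda\|_F^2$ are at most $Ct^4n$. A subscript $t$ denotes evaluation at $\xi_t=\xi\cos t+g\sin t$.

Define the symmetric matrices
$$A_i=\nabla^2z'_{\pi(i)}-\lambda_i\nabla^2z_i .$$
They are independent of $g$, and $\|A_i\|_F\le C$. Apply (5) to $U$ and $U'$ in the identity
$$U_t(\Lambda_t-\Lambda)=(U_t\Lambda_t-U'_t)+(U'-U\Lambda)+(U'_t-U')-(U_t-U)\Lambda .$$
It follows that
$$U_t(\Lambda_t-\Lambda)=tY+G,\qquad \mathbb E\|G\|_F^2\le Ct^4n, \tag{13}$$
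where column $\pi(i)$ of $Y$ is $A_ig$. By (8) at $\xi_t$,
$$\mathbb E\|\Lambda_t-\Lambda\|_F^2\le Ct^2\Big(\mathbb E\sum_i\|A_i\|_F^2+t^2n\Big)\le Ct^2n . \tag{14}$$
We will improve the last bound by proving $A_i\approx0$.

By (11), most $i$ have $|\lambda_i|>\sqrt t$. By (14), for most $i$ the nonzero entry in column $\pi(i)$ of $\Lambda_t$ is therefore still in row $i$. For these $i$, column $\pi(i)$ of (13) is a multiple of $u_i(\xi_t)$. Taking exterior products gives
$$\|u_i\wedge A_ig\|\le C\|G_{\cdot\pi(i)}\|/t+\|u_i(\xi_t)-u_i\|\,\|A_ig\| .$$
Sum over $i$, using (5) and Cauchy–Schwarz. The exceptional indices are also controlled by Cauchy–Schwarz, since $\mathbb E\sum_i\|A_ig\|^2\le Cn$. We obtain
$$\mathbb E\sum_i\|u_i\wedge A_ig\|\le C\eta^cn .$$

Let $P_i$ project onto $u_i^\perp$. We have $\|u_i\wedge A_ig\|=\|u_i\|\|P_iA_ig\|$ and $\mathbb E_g\|P_iA_ig\|\ge c\|P_iA_i\|_F$. Hence $P_iA_i\approx0$. By symmetry of $A_i$, there are scalars $|\chi_i|\le C$ with
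$$A_i\approx\chi_i\,u_i\otimes u_i .$$

At each input, relabel the second network by $\pi$. By (3) and (10), $A_i\approx\sum_lZ_{il}\,u_l\otimes u_l$, where
$$Z=E'[w'][\lambda]^2-[\lambda]E[w]$$
is bounded. By (9), $Z\approx[\chi]$. But $Z$ has zero diagonal, because no neuron feeds into itself. Therefore $Z\approx0$ and $\chi\approx0$. This proves (12) and $A_i\approx0$.

Now (14) gives $\mathbb E\|\Lambda_t-\Lambda\|_F^2\le Ct^2\eta^cn$. Each pair $(\xi_{jt},\xi_{(j+1)t})$ has the law of $(\xi,\xi_t)$. The triangle inequality in $L^2$ over $J$ steps yields
$$\Lambda(\xi,\omega)\approx\Lambda(g,\omega).$$
For each $\omega$, fix a value of $g$ whose conditional error is at most average. Substituting this matrix preserves (10)–(12). ∎

From now on, relabel the second network by this permutation, which is independent of $\xi$. Since $\nabla(z'_i-\lambda_iz_i)\approx0$, the first inequality in (4) gives constants $\kappa_i=\kappa_i(\omega)$ with
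$$z'_i\approx\lambda_iz_i+\kappa_i . \tag{15}$$

### 5.7 Step 5: removing scale and shift

**Lemma 5.6.** There are signs $s_i=s_i(\omega)$ such that $|\lambda_i-s_i|+|\kappa_i|\le C\eta^c$ for most $i$.

*Proof.* By (10), $\psi_i:=w_ib_i-\lambda_i^2w'_ib'_i\approx0$. Let $\theta$ be a small power of $\eta$. For most $i$ we have $\|w_ib_i\|\ge\theta$ and $\|\psi_i\|\le\theta^2$. These imply $|\lambda_i^2w_i'|\ge c\theta$ and $\operatorname{dist}(b'_i,\mathbb Rb_i)\le C\theta$. Thus there are bounded random scalars $\beta_i$ with
$$b'_i\approx\beta_ib_i,\qquad \sigma''(z_i)\approx\beta_i\lambda_i^2\sigma''(z'_i). \tag{16}$$

Lemma 5.2 gives $\sum_i\|\nabla^2\psi_i\|_F^2\le Cn$, so $\nabla\psi_i\approx0$ by (4). By (3), the matrix with columns $\nabla\psi_i$ equals
$$(B\odot U)\big([\sigma'''(z)]+[w]E[w]\big)-(B'\odot U')\big([\sigma'''(z')]+[w']E'[w']\big)[\lambda]^2 .$$
Substitute $B'\odot U'\approx(B\odot U)[\beta][\lambda]$, apply (9), and take the diagonal. This gives $\sigma'''(z_i)\approx\beta_i\lambda_i^3\sigma'''(z'_i)$. Eliminating $\beta_i$ with (16) yields
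$$\sigma'''(z_i)\sigma''(z'_i)-\lambda_i\sigma''(z_i)\sigma'''(z'_i)\approx0 . \tag{17}$$

For the GELU, $\sigma''(y)=(2-y^2)\varphi(y)$ and $\sigma'''(y)=(y^3-4y)\varphi(y)$. Write $\hat y=\lambda_iy+\kappa_i$ and define
$$p_i(y)=(y^3-4y)(2-\hat y^2)-\lambda_i(2-y^2)(\hat y^3-4\hat y).$$
By (15) and (17), $\varphi(z_i)\varphi(\hat z_i)p_i(z_i)\approx0$.

Take a new small power $\theta$ of $\eta$. By (7), (15), (16) and $(\sigma'')^2\le C\varphi$, the product $\varphi(z_i)\varphi(\hat z_i)$ is at least $c\theta^4$ for most $i$. Hence, for most $i$,
$$|p_i(z_i)|\le C\eta^c,\qquad |z_i|\le\log(1/\eta). \tag{18}$$
By Markov's inequality, for most $i$ the bounds (18) have probability at least $1-C\eta^c$ conditionally on $\omega$, and also $\mathbb E_\xi\|u_i\|^2\ge c$. Fix such a pair $(\omega,i)$.

Applying (4) to $z_i-\mathbb E_\xi z_i$ shows that $\operatorname{Var}z_i\ge c$. Since $z_i$ is $C$-Lipschitz, its fourth moment about a median $m$ is bounded. By the Paley–Zygmund inequality, it exceeds $m+c_2$ with probability at least $c$, or falls below $m-c_2$ with that probability, for a constant $c_2>0$. Consider the first case, as the second is symmetric.

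Divide $[m,m+c_2]$ into eleven equal intervals. A ramp rising from $0$ to $1$ across any one of them has variance at least $c$ when evaluated at $z_i$. The Gaussian Poincaré inequality then shows that this interval has probability at least $c$. Taking alternate intervals, we find six values of $z_i$, separated by at least $c_2/11$, that satisfy (18).

Since $p_i$ has degree at most five, Lagrange interpolation bounds all its coefficients by $C\eta^c$. The coefficients of $y^5$ and $y^4$ are
$$\lambda_i^2(\lambda_i^2-1)\qquad\text{and}\qquad\lambda_i\kappa_i(3\lambda_i^2-2).$$
By (11), most $|\lambda_i|$ exceed a small power of $\eta$. The first coefficient then controls $\lambda_i^2-1$, and the second controls $\kappa_i$. ∎

### 5.8 Proof of Theorem 5.1

*Part 1.* Lemma 5.6, (10) and (15) give
$$\min\{1,|z'_i-s_iz_i|\}\approx0,\qquad U'\approx U[s].$$
Since $\sigma''$ is even, bounded and Lipschitz, $w'\approx w$. Relations (10) and (12) become
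$$(B'-B)[w]\approx0,\qquad (E'-[s]E)[w]\approx0 .$$
Use (7) at a small power of $\eta$ to remove $[w]$. Thus the frozen networks have expected discrepancy at most $C\eta^c$. For each fixed matching, $\sqrt{n\mathcal D}$ has the Lipschitz bounds required by Lemma 5.4. That lemma transfers the estimate to $(x,q(x))$.

*Part 2.* View $S_\omega$ as a signed permutation matrix. Put $\tau=\log(1/\eta)$ and $y=\tau\tanh(z/\tau)$, and define $y'$ similarly. Part 1 gives $y'(x)\approx S_{\omega(x)}y(x)$.

Let $\Delta=S_{\omega(x)}-S_{\omega(x_t)}$. Using this relation at $x$ and $x_t$, together with (2), gives
$$\mathbb E\|\Delta y(x)\|^2\le C(\Gamma t^2+\eta^c)n .$$
By Lemma 5.4 with index $(\omega(x),\omega(x_t))$, the same bound holds for $\phi(\xi)=\Delta y(\xi,\omega(x))$.

For most $i$ we have $dy_i/dz_i\ge c$. Each row of $\Delta$ has at most two nonzero entries, so (8) gives
$$\mathbb E\|\Delta\|_F^2\le C\,\mathbb E\|\nabla\phi\|_F^2+C\eta^cn .$$
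Also $\|\nabla^2\phi\|_F^2\le C\|\Delta\|_F^2$ by Lemma 5.2. Apply (4), and absorb half of $\mathbb E\|\Delta\|_F^2$ on the left. This yields
$$\mathbb E\|\Delta\|_F^2\le C(\Gamma t^2+\eta^c)n .$$

For signed permutation matrices, $\|\Delta\|_F^2$ is between two and four times the number of differing columns. That number is a metric. Summing along a right angle shows that $S_{\omega(x)}$ and $S_{\omega(g)}$ differ in at most $C(\Gamma t+\eta^c/t)n$ columns on average.

Choose $t$ comparable to $\eta^{c/2}$, and fix a value of $g$ with at most average error. Changing $k$ columns of a matching changes $\sqrt{n\mathcal D}$ by at most $C\sqrt k$. So $S=S_{\omega(g)}$ proves part 2. ∎

### 5.9 Remarks

**Remark 5.7 (Dependence on gates).** Some additional hypothesis is necessary in part 2. A gate $\mathbf 1\{x_1>0\}$ can switch between two relabellings of one network without changing its function.

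**Remark 5.8 (Exceptional neurons).** No width-independent tolerance can identify every neuron. Replacing $k$ activations of a plain network by their means changes its output by at most $Ck$ in mean square.

**Remark 5.9 (Other activations).** Steps 1–4 use only bounds on $\sigma(0)$ and on the first three derivatives of $\sigma$. The affine relation (15) and the edge relation (12) therefore also hold for SiLU, softplus and tanh, even when the two networks use different activations.

## 6 Random Transformers Satisfy the Assumptions

### 6.1 Statement

Fix a depth $L$, a context length $T$ and $\epsilon_0>0$. Constants in this section may depend on them. Consider a transformer with residual width $D$, MLP width $4D$, and $H$ causal softmax heads with the usual logit scale $(D/H)^{-1/2}$.

Its initial states are $h_j=e_j+x_j$ for $1\le j\le T$, where the $e_j$ are fixed and $\|e_j\|\le\sqrt D$. With $N(h_j)=h_j/\sqrt{\epsilon_0+\|h_j\|^2/D}$, each block performs
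$$h\leftarrow h+\operatorname{Attn}(N(h)),\qquad h_j\leftarrow h_j+W_2\sigma(W_1N(h_j)).$$
The output is the final state at all positions. There are $n=4LTD$ neurons and at most $L(HT^2+2T)$ gates.

**Proposition 6.1.** Let all weight entries be independent $\mathcal N(0,1/D)$, with $D$ sufficiently large. There is $K=K(L,T,\epsilon_0)$ such that, with probability at least $1-CD^{-1/2}$, the network is $K$-bounded and satisfies Assumptions 1 and 2 for every $\eta\ge3/\log D$. It satisfies its half of (2) with probability at least $1-C/\Gamma$.

### 6.2 Proof

First take the weights and $x$ jointly random. Each estimate in the next four paragraphs fails with probability $O(1/D)$. Markov's inequality then shows that, outside a set of weights of probability $O(D^{-1/2})$, they fail on at most a $D^{-1/2}$ fraction of inputs.

*Norms and curvature.* All weight matrices have bounded norm. Initially $\|h_j\|^2$ is comparable to $D$. Each update has norm $O(\sqrt D)$ and is conditionally a centred isotropic Gaussian, so its inner product with $h_j$ is $O(\sqrt{D\log D})$. Hence $\|h_j\|^2$ remains comparable to $D$. At a given layer and position, the pre-activations are therefore conditionally independent centred Gaussians with a common variance in $[c,1]$. The formula for $\sigma''$ gives $\mathbb P(|\sigma''(z_i)|\le\theta)\le C\theta^c$. Their empirical distribution function is uniformly within $D^{-1/4}$ of the true one, by the Dvoretzky–Kiefer–Wolfowitz inequality. This gives Assumption 2.

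*Decoupling.* The forward pass applies each matrix $W$ to $T$ vectors determined by earlier computations. Let $P$ project onto their span, and put $W^*=W(I-P)+W^\circ P$, where $W^\circ$ is an independent copy. Reveal the forward pass in order. It reveals only $WP$, so conditionally on the whole pass the matrices $W^*$ are independent and have their original Gaussian laws. Define $U^*,B^*$ from these matrices, keeping the original gates and slopes $\sigma'(z)$. Each $W-W^*$ has bounded norm and rank at most $T$, so
$$\|U-U^*\|_F+\|B-B^*\|_F\le C. \tag{19}$$

*Different MLP units.* For unit $k$ at layer $\ell$ and position $j$,
$$u^*_{\ell jk}=\nu_{\ell j}J_{\ell j}^\top p_{\ell k},\qquad b^*_{\ell jk}=\tilde J_{\ell j}\,r_{\ell k}.$$
Here $p_{\ell k}$ is a row of $W_1^*$, $r_{\ell k}$ is a column of $W_2^*$, and $\nu_{\ell j}\in[c,C]$ is a normalisation factor. The bounded Jacobians $J_{\ell j}$ and $\tilde J_{\ell j}$ involve only earlier and later sublayers, respectively. Consider two distinct pairs $(\ell,k)$. For $U^*$, expose the later row last, and for $B^*$, expose the earlier column last. The corresponding inner product is conditionally a centred Gaussian of variance $O(1/D)$. All these inner products are therefore $O(\sqrt{\log D/D})$.

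*One unit at different positions.* For bounded $X$ and $p\sim\mathcal N(0,I/D)$, the Hanson–Wright inequality gives
$$\mathbb P\big(|p^\top Xp-\operatorname{tr}X/D|>y\big)\le2e^{-cDy^2}\qquad(0<y\le1).$$
Up to entrywise error $O(\sqrt{\log D/D})$, the remaining $T\times T$ Gram blocks are thus the Gram matrices of $\nu_{\ell j}J_{\ell j}/\sqrt D$ and of $\tilde J_{\ell j}/\sqrt D$. Each full Jacobian is a product of factors $I+(I_T\otimes W^*)X$, where the outgoing matrix $W^*$ is independent of $X$ and of earlier factors. Each factor changes the trace of a $D\times D$ block by a centred Gaussian of bounded variance. So block $(j,j')$ has normalised trace $\mathbf 1\{j=j'\}+o(1)$. Using $\|X\|_F^2\ge(\operatorname{tr}X)^2/D$ on each block gives
$$D^{-1}\Big\|\sum_jy_jJ_{\ell j}\Big\|_F^2\ge(1-o(1))\|y\|^2,$$
and likewise for $\tilde J$.

Both Gram matrices are consequently block diagonal matrices bounded below by $cI$, plus entries of size $O(\sqrt{\log D/D})$. Thus $U^*$ and $B^*$ are bounded below on $D^{1/3}$-sparse vectors. By (19), at most $C\sqrt D$ columns differ from their starred versions by more than $D^{-1/4}$. Discard them. On any $D^{1/3}$ remaining columns the perturbation has norm at most $D^{-1/12}$. This gives Assumption 1.

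*Noise stability.* Propagate a tangent vector $\dot h$ from the initial value $g$, now differentiating through the gates. Condition on $(h,\dot h)$ at the start of a sublayer. Since $\|N(h_j)\|\le\sqrt D$ and $N$ is Lipschitz, each logit derivative has second moment at most $C\|\dot h\|^2/D$. The same holds for the derivatives of attention probabilities. The values are independent of these and have mean square norm at most $D/H$ per head.

The attention sublayer therefore multiplies $\mathbb E\|\dot h\|^2$ by at most $C$. So does the MLP, since $\sigma'$ is bounded. Averaged over weights, the full derivative satisfies $\mathbb E\|\nabla z\|_F^2\le Cn$. Markov's inequality and (5) finish the proof. ∎

### 6.3 Identifiability from finite data

**Corollary 6.2.** Let $f$ be the random transformer above, and let $x^{(1)},\dots,x^{(M)}$ be independent inputs. Suppose
$$C\Big(\frac1{\log D}+\frac HD\Big)\le\eta<\frac12,\qquad M\ge C\eta^{-2}D^2\log D .$$
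With probability at least $1-CD^{-1/2}$, Theorem 5.1 applies to every transformer $f'$ of the same shape, with the same $e_j$ and weight norms at most $K$, that satisfies
$$\frac1M\sum_{j=1}^M\|f(x^{(j)})-f'(x^{(j)})\|^2\le\frac{\eta n}2 .$$

*Proof.* Normalisation bounds every update by $C\sqrt D$, so $\|f-f'\|^2/n\le C$. This loss is $D^C$-Lipschitz in the $O(D^2)$ weights, uniformly in the input. The class therefore has a uniform $(\eta/8)$-net of logarithmic size $O(D^2\log D)$. Hoeffding's inequality and a union bound make empirical and expected losses differ by at most $\eta/2$ throughout the class. The lower bound on $\eta$ controls the number of gates, and Proposition 6.1 supplies the assumptions. ∎

## 7 Implications for Mechanistic Interpretability

**Universality follows from behavioural agreement.** Padding with disconnected neurons extends Theorem 5.1 to any second network with at most $(1+\eta)n$ neurons, at the cost of replacing $\eta$ by $2\eta$. If both networks satisfy the assumptions, no size restriction is needed, since the larger can serve as the reference. Neither shared initialisation nor a shared training procedure is required.

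**Strong edges transfer.** Under the matching, all but $C\eta^cn/\theta^2$ edges of magnitude at least $2\theta$ retain magnitude at least $\theta$, in expectation. This is Chebyshev's inequality applied to $\mathcal D$.

**Non-degenerate networks res\ist compression.** A padded neuron has $b'=0$, whereas most reference neurons have $\|b_i\|\ge1/K$. Every $K$-bounded imitation with few gates and error $\eta n$ therefore needs at least $(1-C\eta^c)n$ neurons.

## 8 Discussion

The result has four main limitations.

1. The constants deteriorate with depth and context length, and the exponent is not optimised. For random transformers the error bound decays only as a power of $1/\log D$. We do not claim useful numerical bounds for deployed models.
2. Inputs are Gaussian, possibly centred at a prompt embedding, and the output must be rich enough for Assumption 1. We verify the assumptions at initialisation. For a trained network they remain hypotheses about its activations and Jacobians.
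3. Attention is identified through its contribution to $U$, $B$ and $E$. We do not separate individual heads, and we do not treat SwiGLU units.
4. The counting step in Theorem 4.1 needs comparable numbers of neurons. Whether an arbitrary, much wider imitation must contain the reference neurons is left open.

The theorem also makes no claim that individual neurons have simple meanings. It concerns whether the circuit on which an interpretation is built could have been different.

## 9 Conclusion

For non-degenerate deep networks, approximate behaviour determines most of the neuron-level circuit, at a tolerance independent of width. This includes transformers once their attention patterns are treated as gates. Under these conditions, a description in terms of neurons and edges carries over to every bounded network of comparable size that performs nearly the same computation.
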